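# The Optimal Exponent of Social Learning from a Single Observation under Polynomial Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast Bayesian agents can learn a binary state when each sees a private signal and the action of one predecessor. We assume that private beliefs are continuously distributed, with tails of polynomial orders $K\ge L>1$. If the observation links are independent, the best possible error probability is of order $n^{-1/(K-1)}$, attained by observing the most recent action, and uniform random sampling gives only a logarithmic rate. We allow the links to be correlated. First, we show that links that are each uniform over the past can give a polynomial rate, and we find the best exponent when $K=L$. Second, we determine the best exponent over all single-observation topologies for every $K$ and $L$. When the tails are sufficiently unequal, it is strictly larger than $1/(K-1)$. For $L=2$, for instance, it exceeds $1/2$ however large $K$ is.

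## I. Introduction

In sequential social learning, agents guess a binary state one after another, using a private signal and the actions of some predecessors. When signals can be arbitrarily strong, one observed action per agent can drive the probability of a mistake to zero [2]. This paper studies how fast it can do so.

Lobel, Acemoglu, Dahleh and Ozdaglar [1] compare two ways of choosing the observed action. Under *immediate neighbor sampling*, agent $n$ observes agent $n-1$. Under *random sampling*, he observes a uniformly chosen predecessor. For belief tails of order $K$, they bound the error probability by $O(n^{-1/(K+1)})$ in the first case and $O((\log n)^{-1/(K+1)})$ in the second. They show by example that the gap is real, and attribute it to repeated sampling of the same individuals.

This raises two questions. Must uniform sampling be slow? Can any use of a single observation beat immediate neighbor sampling? With independent links, the exponent $1/(K+1)$ improves to $1/(K-1)$ and no further (Proposition 1). We keep the information structure of [1], in which an agent knows only his own link, and drop independence. For continuous private beliefs with tails of orders $K\ge L>1$, we prove the following.

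- The links can be correlated so that each remains uniform over the past and the error is $O(n^{-\min\{1,\,1/(2K-2)\}})$, with an extra factor $\log n$ when $K=3/2$. If $K=L$, this exponent is optimal among topologies with uniform links (Proposition 2).

- Over all single-observation topologies, the optimal exponent is $1/\nu$, where
$$
\nu=\begin{cases}\min\{K-1,\;L\}, & L\le \frac{1+\sqrt5}{2},\\[4pt] \min\Big\{K-1,\;L-\dfrac{L^2-L-1}{(K-1)(L+1)-L}\Big\}, & L>\frac{1+\sqrt5}{2}.\end{cases}
$$
A topology tailored to the signal structure gives error $n^{-1/\nu}$ up to logarithmic factors (Proposition 3). No topology gives error $O(n^{-\gamma})$ with $\gamma>1/\nu$ (Proposition 4).

The second result is the main one, and its intuition is as follows. There are two kinds of mistakes, each corrected by one tail of the signal distribution. Immediate neighbor sampling is held back by the thinner tail. A correlated network can hide a chain of agents who trust their neighbor at times too little and at times too much. The first group converts mistakes that are hard to correct into mistakes that are easy to correct. The second removes the easy mistakes while creating few hard ones. Since everyone is Bayesian, each member of the chain must be concealed among other agents for whom the same level of trust is appropriate. The exponent $\nu$ measures the cost of this concealment.

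Correlated neighborhoods were studied by Lobel and Sadler [3], who show that they can prevent the diffusion of information. We use their framework to speed it up. Rosenberg and Vieille [4] and Hann-Caruthers, Martynov and Tamuz [5] study the speed of learning when all past actions are observed, and [4] also treats immediate neighbor sampling. Brandl, Huang and Jain [6] show that, for symmetric tails with $K\ge2$, no disclosure policy makes the expected number of mistakes finite.

Three ideas in our construction have precedents. Trading one kind of error for the other is familiar from tandem detection with prescribed decision rules [7], [8]. Arieli et al. [9] show that misspecified agents who mildly underestimate others can learn faster. Hiding an exploring agent among exploiting ones is a device from incentivized exploration [10], [11]. Here, however, agents are correctly specified, and the network is drawn without any knowledge of signals or actions. To our knowledge, neither of the two optimal exponents above was known, nor was any single-observation topology on which Bayesian agents learn polynomially faster than under immediate neighbor sampling.

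Section II describes the model. Section III proves the results, Section IV gives an example, and Section V concludes.

## II. Model

The state $\theta\in\{0,1\}$ is uniformly distributed. We write $P_j$ and $E_j$ for probability and expectation given $\theta=j$. Agents $n=1,2,\dots$ receive signals $s_n$ that are conditionally independent with law $F_\theta$, where $F_0$ and $F_1$ are mutually absolutely continuous. Let $\ell=dF_1/dF_0$ be the likelihood ratio of a signal, and let $G_j$ be the distribution function of the private belief $\ell/(1+\ell)$ in state $j$. As in [1], $G_0$ and $G_1$ are continuous.

**Definition 1:** A *topology* is the law of a random sequence $(b(n))_{n\ge2}$, called the *network*, with $b(n)\in\{1,\dots,n-1\}$. The network is independent of the state and the signals. The topology has *independent links* if the $b(n)$ are independent, and *uniform links* if each $b(n)$ is uniformly distributed.

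The topology is common knowledge. Agent $n$ sees $s_n$, $b(n)$ and $x_{b(n)}$, and chooses $x_n\in\{0,1\}$ to maximize the probability of matching $\theta$. Ties have probability zero, so equilibrium actions are almost surely unique. Let $\varepsilon_n=P(x_n\ne\theta)$. The *depth* $D_n$ is the number of agents on the path $n,b(n),b(b(n)),\dots,1$.

The *pair* of an action $x$ is $z=(\alpha,\beta)$, where $\alpha=P_0(x=1)$ and $\beta=P_1(x=0)$. Write $|z|=\alpha+\beta$ and $\mathcal Z=\{z:\alpha,\beta>0,\ |z|\le1\}$. For $t\in(0,1]$, let
$$
p(t)=P_0(\ell<t),\quad \tilde p(t)=P_1(\ell<t),\quad q(t)=P_1(\ell>1/t),\quad \tilde q(t)=P_0(\ell>1/t).
$$
Put $\kappa=1-\max\{p(1),q(1)\}>0$.

The rule with *thresholds* $(u,v)\in(0,1]^2$ chooses $0$ if $\ell<u$, chooses $1$ if $\ell>1/v$, and otherwise copies the observed action. It turns an observed pair $(\alpha,\beta)$ into
$$
\alpha'=\alpha(1-p(u))+(1-\alpha)\tilde q(v),\qquad \beta'=\beta(1-q(v))+(1-\beta)\tilde p(u). \tag{1}
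$$
By Bayes' rule, the best response to an action with pair $z\in\mathcal Z$ has thresholds
$$
u=\frac{\alpha}{1-\beta}\in[\alpha,|z|],\qquad v=\frac{\beta}{1-\alpha}\in[\beta,|z|]. \tag{2}
$$
Let $\Phi(z)$ be the pair of this best response.

**Lemma 1:** Let $z\in\mathcal Z$. Every threshold rule maps $z$ to some $z'\in\mathcal Z$ with $|z'|\ge|\Phi(z)|$. Moreover,
$$
\kappa|z|\le|\Phi(z)|\le|z|-\tfrac{\alpha}{2}\,p(\alpha/2)-\tfrac{\beta}{2}\,q(\beta/2).
$$

*Proof:* By (1), $\alpha'\ge\kappa\alpha$ and $\beta'\ge\kappa\beta$. The function $f(\ell)=\mathbf 1\{\ell>1/v\}+\alpha\mathbf 1\{u\le\ell\le1/v\}$ is nondecreasing, so
$$
1-\beta'\ge E_1f=E_0[\ell f]\ge E_0f=\alpha'.
$$
Thus $z'\in\mathcal Z$. Optimality of the best response gives $|z'|\ge|\Phi(z)|$. With the thresholds (2),
$$
|z|-|\Phi(z)|=(1-\beta)E_0(u-\ell)^++(1-\alpha)E_1(v-1/\ell)^+.
$$
Restricting the expectations to $\ell<u/2$ and $1/\ell<v/2$ gives the last inequality. ∎

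Let $Z_n=(\alpha_n,\beta_n)$ be the pair of $x_n$ *conditional on the whole network*. We regard agent 1 as observing a fair coin, so that $b(1)=0$ and $Z_0=(1/2,1/2)$. Agent $n$ need not know $Z_{b(n)}$. He uses the thresholds $(u_n,v_n)$ that (2) assigns to
$$
\hat Z_n=E[Z_{b(n)}\mid b(n)].
$$
Then $Z_n$ is obtained from $Z_{b(n)}$ by (1) with these thresholds. By induction, all these pairs lie in the convex set $\mathcal Z$. Since (1) is affine in the observed pair,
$$
2\varepsilon_n=E|Z_n|=E|\Phi(\hat Z_n)|. \tag{3}
$$

## III. Rate of Convergence

**Definition 2:** The private beliefs have *tails of orders* $(K,L)$ if $G_1(r)=\Theta(r^K)$ and $1-G_0(1-r)=\Theta(r^L)$ as $r\to0$.

Throughout this section we assume tails of orders $K\ge L>1$. The ordering of $K$ and $L$ only fixes the labels of the states. The letters $c$ and $C$ denote positive constants that may change from line to line. On $(0,1]$ we have
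$$
p(t)=\Theta(t^{K-1}),\quad \tilde p(t)=\Theta(t^K),\quad q(t)=\Theta(t^{L-1}),\quad \tilde q(t)=\Theta(t^L). \tag{4}
$$
Indeed, $\tilde p(t)=G_1(t/(1+t))$, and $p(t)=E_1[\ell^{-1};\ell<t]$ lies between $\tilde p(t)/t$ and $\sum_{j\ge0}2^{j+1}\tilde p(2^{-j}t)/t$. The other tail is treated in the same way.

**Lemma 2:** Let $z\in\mathcal Z$ and $\Phi(z)=(\alpha',\beta')$.

(a) $|\Phi(z)|\le|z|-c|z|^K$. In particular, $|Z_1|<1$.

(b) If $|z|\le|Z_1|$, then $(\alpha')^{1-K}\le\alpha^{1-K}+C$.

(c) If $K=L$, then $|\Phi(z)|^{1-K}\le|z|^{1-K}+C$.

*Proof:* Part (a) follows from Lemma 1 and (4). For the other parts, use $(1-t)^{1-K}\le1+Ct$ for $t\in[0,1-\kappa]$. In (b), $\alpha'\ge\alpha(1-t)$ with $t=p(u)\le C\alpha^{K-1}$, because $u\le\alpha/(1-|Z_1|)$. In (c), $|\Phi(z)|\ge|z|(1-t)$ with $t=\max\{p(u),q(v)\}\le C|z|^{K-1}$. ∎

### A. Independent links

We first record the sharp form of the bounds in [1]. It is a routine refinement of the recursions used there and in [4], and serves as our benchmark.

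**Proposition 1:** Every topology with independent links has $\varepsilon_n\ge c(ED_n)^{-1/(K-1)}\ge cn^{-1/(K-1)}$. Immediate neighbor sampling has $\varepsilon_n=\Theta(n^{-1/(K-1)})$. Independent random sampling has $\varepsilon_n=\Theta((\log n)^{-1/(K-1)})$.

*Proof:* Let $\bar z_n=(\bar\alpha_n,\bar\beta_n)=EZ_n$. Independence gives $\bar z_n=\sum_bP(b(n)=b)\Phi(\bar z_b)$, and hence $|\bar z_n|\le|Z_1|$. By Jensen's inequality and Lemma 2(b),
$$
\bar\alpha_n^{1-K}\le C+\sum_bP(b(n)=b)\,\bar\alpha_b^{1-K}.
$$
Induction gives $\bar\alpha_n^{1-K}\le C\,ED_n$. Under independent random sampling $ED_n=O(\log n)$, so all the lower bounds follow.

In the two named topologies, $\bar z_{n+1}=(1-\eta_n)\bar z_n+\eta_n\Phi(\bar z_n)$, with $\eta_n=1$ and $\eta_n=1/n$ respectively. Lemma 2(a) and convexity give $|\bar z_{n+1}|^{1-K}\ge|\bar z_n|^{1-K}+c\eta_n$. Summing proves the upper bounds. ∎

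### B. Uniform links

**Proposition 2:** Let $\gamma_0=\min\{1,1/(2K-2)\}$. There is a topology with uniform links for which $\varepsilon_n=O(n^{-\gamma_0})$ if $K\ne3/2$, and $\varepsilon_n=O(n^{-1}\log n)$ if $K=3/2$. If $K=L$, every topology with uniform links has $\varepsilon_n\ge cn^{-\gamma_0}$.

*Proof:* Divide the agents into consecutive blocks $I_1,I_2,\dots$ with $|I_k|=k$. Choose a uniform *leader* $a_k\in I_k$ independently in each block.

Each agent $n\in I_k$, $k\ge2$, receives a *target*, which is either an earlier block or an earlier agent of $I_k$. Let $\pi_n$ give mass $j/(n-1)$ to the block $I_j$, $j<k$, and mass $1/(n-1)$ to each earlier agent of $I_k$. Since $n-1\le(k-1)(k+2)/2\le k(k-1)$, we have $\pi_n(I_{k-1})\ge1/k$. If $n=a_k$, his target is $I_{k-1}$. Otherwise it is drawn independently from the distribution obtained by removing mass $1/k$ from $I_{k-1}$ in $\pi_n$ and renormalizing. An agent whose target is $I_j$ observes $a_j$, and one whose target is an agent observes that agent. The target of $n$ has law $\pi_n$ and is independent of $a_1,\dots,a_{k-1}$. Hence $b(n)$ is uniform.

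Anyone who observes a member of an earlier block knows that this member is its leader. By induction, $Z_{a_j}=\Phi^j(Z_0)$ in every realization. By Proposition 1, an agent with target $I_j$ therefore errs with probability $O(j^{-1/(K-1)})$.

Let $M_k=\max_{n\in I_k}\varepsilon_n$. An agent $n\in I_k$ observes a member $b$ of his own block with probability at most $2/k$. In that case, copying would give error $P(x_b\ne\theta\mid a_k\ne n)\le2M_k$. Thus
$$
M_k\le\frac{C}{k^2}\sum_{j<k}j^{1-1/(K-1)}+\frac{4M_k}{k}.
$$
Since $n=\Theta(k^2)$, the upper bound follows.

Now let $K=L$ and take any topology with uniform links. Call agent $i$ *short* if $i-b(i)\le\sqrt i$. The expected number of short agents up to $n$ is $O(\sqrt n)$. Every other agent satisfies $\sqrt i-\sqrt{b(i)}\ge1/2$. Hence $ED_n=O(\sqrt n)$. Lemmas 1 and 2(c) give $|Z_n|^{1-K}\le1+CD_n$ in every realization, so Jensen's inequality yields $\varepsilon_n\ge cn^{-1/(2K-2)}$. Finally, the event $b(n)=1$ gives $\varepsilon_n\ge\varepsilon_2/(n-1)$. ∎

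In this topology, each individual is sampled as often in expectation as under independent random sampling. Moreover, agent $n$ observes one of only $O(\sqrt n)$ leaders with probability tending to one. Repeated sampling by itself therefore does not force a logarithmic rate.

### C. An optimal topology

Let $\varphi=(1+\sqrt5)/2$. Define
$$
\xi=\begin{cases}0,&L\le\varphi,\\[2pt] \dfrac{L^2-L-1}{(K-1)(L+1)-L},&L>\varphi,\end{cases}\qquad\quad \nu=\min\{K-1,\;L-\xi\}.
$$
Then $0\le\xi\le1$. For $L>\varphi$, we have $\xi=1$ exactly when $K=L$. Define also
$$
\Lambda(\eta)=(1-\eta)\frac{2L+1}{L+1}+\eta(K-1).
$$
Direct substitution shows that
$$
\Lambda(\xi)\ge L-\xi,\quad\text{with equality if } L>\varphi. \tag{5}
$$
It follows that $\nu>1$ whenever $K>2$, and that
$$
\nu<K-1\iff K>L\ \text{ and }\ K-1>\min\Big\{L,\frac{2L+1}{L+1}\Big\}. \tag{6}
$$

The construction uses topologies of the following form. The agents are divided into consecutive finite *generations*, the first being $\{1\}$. Each generation has as many *roles* as agents, and its roles are assigned by a uniformly random bijection. Each role outside the first generation has a *parent* role in an earlier generation, and its holder observes the holder of the parent. The parent is either fixed or chosen by a coin between two singleton generations. All bijections and coins are independent.

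The roles of one generation whose parents lie in the same non-singleton generation form a *pool*. The pair of a role is the unconditional pair of its holder's action.

**Lemma 3:** In equilibrium, all roles in a pool use the thresholds (2) of the average $\hat z$ of their parents' pairs. A role that observes a singleton generation uses the thresholds of that agent's pair. Each role's pair is obtained from its parent's by (1), averaged over the coin if there is one. Each agent's error probability is the average of $|z|/2$ over the roles of his generation.

*Proof:* Attach the signals to roles instead of agents, which does not change the joint law. Suppose that before generation $g$, an agent's thresholds depend only on his own generation and the one he observes. Then $\theta$ and the actions of the earlier roles are jointly independent of all the bijections and of the coins of $g$.

Let $n\in g$, and let $b$ lie in a non-singleton generation $g'$. The event $b(n)=b$ is the disjoint union, over the roles $r$ of the corresponding pool, of the events that $n$ holds $r$ and $b$ holds the parent of $r$. These events all have probability $1/(|g||g'|)$, and they are independent of $\theta$ and the earlier role actions. So the pair of $x_b$ given $b(n)=b$ is $\hat z$. If $g'$ is a singleton, the event $b(n)=b$ is independent of $(\theta,x_b)$. This extends the induction to $g$. The last two assertions follow from (1) and the same independence. ∎

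**Proposition 3:** There is a topology, depending on the signal structure, for which $\varepsilon_n=O(n^{-1/\nu}(\log n)^C)$.

*Proof:* If $\nu=K-1$, use immediate neighbor sampling. We may therefore assume $K>L$ and $\nu=L-\xi$. Then $\xi<1$ and $\xi(K-1)<L-1$. For $\xi>0$, the latter inequality reduces to $L(K-L)>0$.

The network is built in stages. A stage has a small parameter $\delta$, and we write $\tau=\log(1/\delta)$. It starts from a *seed*, which is a singleton generation whose pair satisfies
$$
\alpha\le\delta\tau^3,\qquad\beta\le\delta. \tag{7}
$$
It ends with a seed for the parameter $\delta/2$. A finite initial run of immediate neighbor sampling supplies the first seed, with $\delta$ as small as we need. Below, asymptotic notation refers to $\delta\to0$, and constants depend only on the signal structure. Set
$$
w=\delta^\xi/4,\qquad m=\lceil\delta^{-\xi(K-1)}\rceil,\qquad y=(\delta/m)^{1/L},
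$$
$$
T=\lceil\delta^{1-L}\tau^2\rceil,\qquad R=\lceil w\tau/\delta\rceil,\qquad Q=2+\lceil(m-1)w^K/y\rceil.
$$
The two inequalities on $\xi$ imply
$$
\delta\tau^3=o(w),\qquad\delta\le y=o(w),\qquad mw^{K-1}=\Theta(1). \tag{8}
$$

*Step 1: The stage.* Every non-singleton generation has a role called the *carrier* and another called the *mask*. The mask observes agent 1 with probability $\delta$, and the seed otherwise. A *repair generation* contains a pool of $R$ roles. One of them is its carrier, who observes the previous generation's carrier. The other $R-1$ observe the previous generation's mask.

The stage consists of the following generations, in order.

1. A generation whose carrier observes agent 1 with probability $w$, and the seed otherwise. It has $R$ further roles that observe the seed.
2. $T$ repair generations. Call the last one $H$.
3. A generation whose carrier observes the seed.
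4. $\lceil\tau\rceil$ *rounds*, each made of $m$ *purge generations* followed by $T$ repair generations.
5. The new seed, who observes the last carrier.

Every generation that is a purge generation or immediately precedes one also contains a pool of $QR$ roles observing $H$. One of them, the *relay*, observes the carrier of $H$. The others observe the mask of $H$.

A purge generation contains, in addition, a pool of $Q$ roles. One of them is its carrier, who observes the previous generation's carrier. The other $Q-1$ observe the previous generation's relay.

*Step 2: Repair.* By (1), (2), (4) and (7), a role that observes the seed has $\alpha\le2\delta\tau^3$ and $\beta\le2\delta$. A role that observes agent 1 has the fixed positive pair $\Phi(Z_1)$. Every mask therefore has
$$
\alpha\le3\delta\tau^3,\qquad c\delta\le\beta\le3\delta.
$$

Consider a pool of at least $R$ roles in which one role observes a carrier with $\alpha,\beta\le w\tau$ and the rest observe a mask. Its average parent pair satisfies
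$$
\hat\alpha\le4\delta\tau^3,\qquad c\delta\le\hat\beta\le4\delta. \tag{9}
$$
So $u=O(\delta\tau^3)$ and $v=\Theta(\delta)$. Since $K>L$, (4) gives
$$
Tp(u)=o(1),\quad T\tilde p(u)=o(\delta),\quad Tq(v)\ge c\tau^2,\quad T\tilde q(v)\le C\delta\tau^2.
$$
Start from a pair with $\alpha,\beta\le w\tau/2$ and apply at most $T$ such steps. By (1) and induction, both coordinates stay below $w\tau$, and the final pair satisfies
$$
\alpha/2\le\alpha'\le\alpha+C\delta\tau^2,\qquad\beta'\le\beta+o(\delta). \tag{10}
$$
After exactly $T$ steps,
$$
\beta'\le e^{-c\tau^2}+o(\delta)=o(\delta). \tag{11}
$$

The first carrier of the stage has $cw\le\alpha\le w+o(w)$ and $\beta\le w+o(w)$. Apply (10) and (11) to reach $H$, and then (10) for one more step. We find that every relay has
$$
cw\le\alpha\le2w\le\tfrac12,\qquad\beta=o(\delta). \tag{12}
$$

*Step 3: Purge.* Suppose a round starts from a carrier with
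$$
\alpha\le2\delta\tau^3,\qquad\beta\le2\delta, \tag{13}
$$
as the first round does. We claim that in each of its $m$ purge generations, the carrier uses thresholds
$$
cw\le u\le4w,\qquad v\le Cy. \tag{14}
$$
Assume this for the earlier purge generations of the round. By (1), the observed carrier then has
$$
\beta\le2\delta+(m-1)\tilde p(4w),\qquad\alpha\le2\delta\tau^3+O(my^L)\le w.
$$
Average this pair with $Q-1\ge1$ copies of (12). We get $cw\le\hat\alpha\le2w$ and
$$
\hat\beta\le2\delta+(m-1)\tilde p(4w)/Q\le Cy,
$$
where the last constant comes from (4) alone. Since $\hat\alpha,\hat\beta\le1/2$, (2) gives (14).

By (8) and (14), the purge generations take the carrier's pair $(\alpha,\beta)$ to one with $\alpha'\le\rho\alpha+C\delta$ and $\beta'\le Cw$, for a constant $\rho<1$. Estimates (10) and (11) now apply, and the round ends with
$$
\alpha''\le\rho\alpha+C\delta\tau^2,\qquad\beta''=o(\delta).
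$$
Thus (13) holds for the next round. After $\lceil\tau\rceil$ rounds, the carrier has $\alpha=O(\delta\tau^2)$ and $\beta=o(\delta)$. One application of $\Phi$ preserves these orders. So the new seed satisfies (7) with $\delta/2$ in place of $\delta$.

*Step 4: Errors within the stage.* The average pair of the roles in a pool is $\Phi(\hat z)$, and $|\Phi(\hat z)|\le|\hat z|$. By (9), the repair pools and the pools observing $H$ have average error $O(\delta\tau^3)$. The same bound holds for masks, for roles observing the seed, and for the new seed.

The first carrier has error $O(w)$, but makes up at most a fraction $1/R$ of his generation. Each purge pool has average error $O(w)$, and also makes up at most a fraction $1/R$ of its generation. Since $w/R\le\delta$, Lemma 3 shows that every agent of the stage has error $O(\delta\tau^3)$.

*Step 5: Size of the stage.* The stage has $O(\tau(TR+mQR))$ agents, and $TR=O(\tau^3\delta^{-(L-\xi)})$. If $\xi=0$, then $m=1$ and $Q=2$, so $mQR=O(TR)$. If $\xi>0$, then (8) gives $Q=O(w/y)$, and
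$$
mQR=O\big(\tau\,w^2(m/\delta)^{1+1/L}\big)=O(\tau\,\delta^{-(L-\xi)}).
$$
The last step uses $(1+\xi(K-1))(1+1/L)-2\xi=L-\xi$, which is equivalent to the definition of $\xi$.

Summing over stages, an agent $n$ in the stage with parameter $\delta$ has $n=O(\tau^4\delta^{-\nu})$. Also $\tau=O(\log n)$, since each stage after the first is preceded by at least $(2\delta)^{1-L}$ agents. Together with Step 4, this proves the proposition. ∎

### D. A matching lower bound

**Proposition 4:** For every topology and every $\gamma>1/\nu$, we have $\limsup_n n^\gamma\varepsilon_n=\infty$.

*Proof:* Suppose that $\varepsilon_n=O(n^{-\gamma})$, and note that $\gamma(K-1)>1$. By (2), (3) and Lemma 1,
$$
Eu_n\le E|\hat Z_n|\le2\varepsilon_n/\kappa. \tag{15}
$$

First let $K\le2$. Jensen's inequality gives $E\sum_np(u_n)\le C\sum_n(Eu_n)^{K-1}<\infty$. Hence $Y=\prod_n(1-p(u_n))$ is almost surely positive. By (1), $\alpha_n\ge Y/2$ for all $n$, which contradicts $\varepsilon_n\to0$.

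Now let $K>2$. Then $\nu>1$, so we may decrease $\gamma$ and assume $1/\nu<\gamma<1$. Take $N$ large and put $\delta=N^{-\gamma}$, so that $N\delta^{K-1}\to0$. Write $A\gtrsim B$ for $A\ge cB(\log N)^{-C}$. We will show that $N\gtrsim\delta^{-\nu}=N^{\gamma\nu}$, which is a contradiction.

*Step 1: Constraints on one path.* The thresholds $u_n,v_n$ are functions of $b(n)$, and (2) gives
$$
E[\beta_{b(n)}/v_n\mid b(n)]\le1.
$$
Together with (15), this shows that the variables
$$
|Z_N|,\qquad\sum_{n\le N}\frac{\beta_{b(n)}}{v_n},\qquad\sum_{n\le N}\frac{u_n\beta_{b(n)}}{v_n}
$$
have means $O(\delta)$, $O(N)$ and $O(N\delta)$. By Markov's inequality, there is a realization of the network in which each is at most four times its mean. Fix such a realization, and relabel the path from agent 1 to agent $N$ as $t=1,\dots,D$, where $D\le N$. The pairs $(\alpha_t,\beta_t)$ follow (1) from $(1/2,1/2)$, and
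$$
\alpha_D+\beta_D\le C\delta,\qquad\sum_t\frac{\beta_{t-1}}{v_t}\le CN,\qquad\sum_t\frac{u_t\beta_{t-1}}{v_t}\le CN\delta. \tag{16}
$$

Since $\alpha_D\ge\frac12\prod_t(1-p(u_t))$, there is a largest $t_0$ with $\prod_{t\ge t_0}(1-p(u_t))\le1/2$. This product is at least $\kappa/2$. Hence $\alpha_{t-1}\le2\alpha_D/\kappa\le1/2$ for $t\ge t_0$, and iterating (1) gives $\alpha_D\ge\frac14\sum_{t\ge t_0}\tilde q(v_t)$. Also $\sum_{t\ge t_0}p(u_t)\ge1/2$. Therefore
$$
\sum_{t\ge t_0}u_t^{K-1}\ge c,\qquad\sum_{t\ge t_0}v_t^L\le C\delta. \tag{17}
$$

*Step 2: Epochs.* Cut $[t_0,D]$ into consecutive *epochs*, ending an epoch as soon as its sum of $q(v_t)$ reaches 1. Every epoch has sum at most 2, and every epoch but the last has sum at least 1. If $[i,j]$ lies within two consecutive epochs, then
$$
\beta_j\ge c\min\Big\{1,\sum_{t=i}^ju_t^K\Big\}. \tag{18}
$$
To see this, note that $q(v_t)\le1-\kappa$ implies $\prod_{t=i}^j(1-q(v_t))\ge e^{-4/\kappa}$. If $\beta_{t-1}\ge1/2$ for some $t\in[i,j]$, then $\beta_j\ge e^{-4/\kappa}/2$. Otherwise, iterating (1) gives $\beta_j\ge\frac12e^{-4/\kappa}\sum_{t=i}^j\tilde p(u_t)$.

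By (16) and (18), the sum of $u_t^K$ over the last two epochs (or the only one) is $O(\delta)$. By Hölder's inequality, the sum of $u_t^{K-1}$ over them is $O((N\delta^{K-1})^{1/K})=o(1)$. Times with $u_t<\delta$ contribute at most $N\delta^{K-1}=o(1)$. Discard both sets of times. The first inequality of (17) still holds for the rest.

Group the remaining times dyadically by $u_t$. There is a $w\in[\delta,1]$ such that $\gtrsim w^{1-K}$ of them have $u_t\in[w,2w)$. Call these times *marked*. Next, group the epochs dyadically by their number of marked times. We obtain $h\in\{1,2,4,\dots\}$ and $\lambda\ge1$ *selected* epochs, each with at least $h$ and fewer than $2h$ marked times, such that $\lambda h\gtrsim w^{1-K}$. In particular,
$$
\min\{1,hw^K\}\gtrsim w/\lambda. \tag{19}
$$

*Step 3: The epochs after the selected ones.* Each selected epoch is followed by an epoch whose sum of $q(v_t)$ is at least 1. Let $U$ be the union of these $\lambda$ following epochs. By (18) and (19), $\beta_{t-1}\gtrsim w/\lambda$ for all $t\in U$. By Hölder's inequality,
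$$
c\lambda\le\sum_Uv_t^{L-1}\le\Big(\sum_Uv_t^L\Big)^{L/(L+1)}\Big(\sum_U\frac1{v_t}\Big)^{1/(L+1)}.
$$
With (17), this gives $\sum_U1/v_t\ge c\lambda^{L+1}\delta^{-L}$. The second bound in (16) now yields
$$
N\gtrsim w\lambda^L\delta^{-L}. \tag{20}
$$
If $h=1$, then $\lambda\gtrsim w^{1-K}\ge1/w$. In that case (20) gives $N\gtrsim\delta^{-L}\ge\delta^{-\nu}$, and we are done.

*Step 4: The marked times.* Suppose $h\ge2$. Let $V$ consist of the marked times in the selected epochs, omitting the first $h/2$ in each. Then $|V|\gtrsim w^{1-K}$. For $t\in V$ we have $u_t\ge w$, and $\beta_{t-1}\gtrsim w/\lambda$ by (18) and (19). By Jensen's inequality and (17),
$$
\sum_V\frac1{v_t}\ge|V|^{1+1/L}(C\delta)^{-1/L}.
$$
The third bound in (16) therefore yields
$$
N\delta\gtrsim\frac{w^2}{\lambda}\,w^{-(K-1)(L+1)/L}\,\delta^{-1/L}.
$$
Raise this to the power $L$ and multiply by (20). The factor $\lambda$ cancels, leaving
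$$
N\gtrsim(w/\delta)^{(2L+1)/(L+1)}\,w^{-(K-1)}. \tag{21}
$$

Write $w=\delta^\eta$ with $\eta\in[0,1]$. Then (20) and (21) give $N\gtrsim\delta^{-\max\{L-\eta,\,\Lambda(\eta)\}}$. If $\eta\le\xi$, then $L-\eta\ge\nu$. If $\eta\ge\xi$, then by (5) and the fact that $\Lambda$ is affine,
$$
\Lambda(\eta)\ge\min\{\Lambda(\xi),\Lambda(1)\}\ge\min\{L-\xi,K-1\}=\nu.
$$
In both cases $N\gtrsim\delta^{-\nu}$. ∎

## IV. An Example

Let $F_0$ be the $\mathrm{Beta}(K-1,L)$ distribution and $F_1$ the $\mathrm{Beta}(K,L-1)$ distribution. Then
$$
\ell(s)=\frac{L-1}{K-1}\cdot\frac{s}{1-s},
$$
and the private beliefs have tails of orders $(K,L)$.

The case $K=L=2$ is the example of [1], where immediate neighbor sampling has error $\Theta(1/n)$ and independent random sampling has error $\Theta(1/\log n)$. By Proposition 2, the best topology with uniform links has error $\Theta(n^{-1/2})$. By Proposition 4, no single-observation topology has an exponent larger than 1.

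Now keep $L=2$ and make the other tail thinner. We obtain
$$
\nu=\min\Big\{K-1,\;2-\frac1{3K-5}\Big\}.
$$
By (6), immediate neighbor sampling has the optimal exponent exactly when $K\le8/3$.

| $K$ | $2$ | $8/3$ | $3$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Immediate neighbor exponent | $1$ | $3/5$ | $1/2$ | $1/3$ | $1/9$ | $\to0$ |
| Optimal exponent | $1$ | $3/5$ | $4/7$ | $7/13$ | $25/49$ | $\to1/2$ |

For $K=10$, reaching error $\delta$ takes order $\delta^{-9}$ agents under the best topology with independent links. With correlated links, it takes fewer than $\delta^{-2}$ agents once $\delta$ is small.

## V. Conclusion

For continuous private beliefs with tails of polynomial orders $K\ge L>1$, we determined the best exponent of Bayesian learning when each agent observes one past action. Immediate neighbor sampling is optimal among topologies with independent links. Among all single-observation topologies, its exponent can be beaten exactly under condition (6). We also showed that the logarithmic rate of random sampling depends on independence, since suitably correlated uniform links give a polynomial rate.

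Two questions remain open. We do not know whether any logarithmic factor is needed in Proposition 3 when $\nu<K-1$. We have also determined the optimal exponent under uniform links only when $K=L$.
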